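# Order-Optimal Tracking of Strongly Convex Split Feasibility Problems by Ball Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sequences of consistent split feasibility problems in Hilbert spaces with a fixed operator $A\ne0$. The constraint sets are level sets of continuous strongly convex functions and are not single points. Each problem must be solved to relative accuracy $\varepsilon\le 1/20$ before the next one is known, and the length of the resulting path is compared with that of the shortest path of exact solutions. We prove that, in the worst case over all dimensions and all operators of condition number at most $\chi$, the best possible ratio has order $\sqrt{\log(2\chi)/\varepsilon}$. This order is attained by a new ball-relaxed algorithm that uses spectral projections of $A^*A$. For fixed $\varepsilon$ we find the order of the best ratio for every individual operator; it is finite exactly when $A$ has closed range. We give applications to the split equality problem and to chasing convex functions. The bounds concern movement, not arithmetic cost.

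## 1. Introduction

Let $\mathscr H_1,\mathscr H_2$ be real Hilbert spaces and let $A:\mathscr H_1\to\mathscr H_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ with

$$x\in\mathscr C,\qquad Ax\in\mathscr Q, \tag{1}$$

where $\mathscr C$ and $\mathscr Q$ are closed and convex. Byrne's CQ algorithm [2] projects onto both sets. Yang [3] replaced them by half-spaces, and López et al. [4] gave a stepsize that does not involve $\|A\|$.

Suppose that $\mathscr C=\{c\le0\}$ and $\mathscr Q=\{q\le0\}$, where $c$ and $q$ are strongly convex with constants $\alpha$ and $\beta$. For $\xi\in\partial c(z)$ and $\eta\in\partial q(Az)$, Yu et al. [5] enclosed these sets in the closed balls

$$\mathscr C(z)=\mathbb B\Big(z-\frac{\xi}{\alpha},\sqrt{\frac{\|\xi\|^2}{\alpha^2}-\frac{2c(z)}{\alpha}}\Big),\qquad
\mathscr Q(z)=\mathbb B\Big(Az-\frac{\eta}{\beta},\sqrt{\frac{\|\eta\|^2}{\beta^2}-\frac{2q(Az)}{\beta}}\Big). \tag{2}$$

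Li, Liu and Gao [6] proved weak convergence, for two stepsize rules, of the iteration

$$z^+=P_{\mathscr C(z)}\big(z-\tau\,[(I-P_{\mathscr C(z)})z+A^*(I-P_{\mathscr Q(z)})Az]\big). \tag{3}$$

Half-spaces also give weak convergence, so such theorems do not show what strong convexity gains or how much the operator matters. We answer both questions for data that change in time. This happens when a treatment plan (see [7]) or a reconstruction is revised repeatedly and each change has a price.

An *instance* consists of a point $x_0$ and continuous functions $c_t:\mathscr H_1\to\mathbb R$, $q_t:\mathscr H_2\to\mathbb R$ $(t=1,2,\dots)$, strongly convex with given constants $\alpha_t,\beta_t>0$. We assume that each of the level sets $\mathscr C_t,\mathscr Q_t$ has more than one point, and that $\mathcal S_t=\mathscr C_t\cap A^{-1}\mathscr Q_t\neq\varnothing$. **Throughout, $0<\varepsilon\le1/20$.** A point $x$ is an *$\varepsilon$-solution* at time $t$ if

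$$2\alpha_tc_t(x)\le\varepsilon\|\xi\|^2,\qquad 2\beta_tq_t(Ax)\le\varepsilon\|\eta\|^2 \tag{4}$$

for some $\xi\in\partial c_t(x)$ and $\eta\in\partial q_t(Ax)$. Equivalently, $x$ and $Ax$ lie in the balls (2), formed at $x$, once the radii are multiplied by $(1-\varepsilon)^{-1/2}$. When a constraint set is itself a ball $\mathbb B(b,r)$, we describe it by $\|\cdot-b\|^2-r^2$ with constant $2$. The second test is then the discrepancy principle $\|Ax-b\|\le r/\sqrt{1-\varepsilon}$.

An *online method* deterministically chooses an $\varepsilon$-solution $x_t$ from the data up to time $t$. It has *ratio* $\rho$ if, for every instance and every $T$,

$$\sum_{t=1}^T\|x_t-x_{t-1}\|\le\rho\,\mathrm{OPT}_T,\qquad 
\mathrm{OPT}_T=\inf\Big\{\sum_{t=1}^T\|y_t-y_{t-1}\|:\ y_0=x_0,\ y_t\in\mathcal S_t\Big\}. \tag{5}$$

Let $\rho(A,\varepsilon)$ be the infimum of the attainable ratios. For $k\ge0$, let $\mathscr E_k$ be the spectral subspace of $(A^*A)^{1/2}$ for the interval $(2^{-k-1}\|A\|,2^{-k}\|A\|]$. Put $d_k=\dim\mathscr E_k$, and let $N(A)$ be the number of $k$ with $d_k\ne0$. Our main result is

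$$\frac1{36}\Big(\sum_{k\ge0}\min\{d_k,1/\varepsilon\}\Big)^{1/2}\le\rho(A,\varepsilon)\le7000\sqrt{N(A)/\varepsilon}. \tag{6}$$

In particular, the worst case over operators with condition number $\chi(A)=\|A\|\|A^\dagger\|\le\chi$ has order $\sqrt{\log(2\chi)/\varepsilon}$. By contrast, restarting (3) at each time, with stepsizes no larger than that of [4], can give ratio $\chi/2$ or worse in the plane. For general bounded convex sets, with tolerance $\varepsilon$ times the diameter, the factor $\varepsilon^{-1/2}$ becomes $\varepsilon^{-1}$.

The criterion (5) comes from convex body chasing, introduced by Friedman and Linial [8]. For exact feasibility in $\mathbb R^d$ the best ratio grows linearly with $d$ [9–11]. Bhattacharya et al. [12] used a tolerance to obtain ratios logarithmic in the dimension for packing and covering constraints in $\ell_1$. The closest work is that of Argue, Gupta and Guruganesh [13], who gave dimension-free bounds for chasing convex functions of condition number $\kappa$. He et al. [14] reached the optimal order $\kappa^{1/3}$ for that problem. Our square root of $\varepsilon$ has the same origin as the angle estimate in [13]. Applied to a function $q\circ A$, however, the bounds of [13, 14] grow like a power of $\chi(A)$. The main new point here is the sharp logarithmic dependence.

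The difficulty is that a ball constraint on $Ax$ couples all spectral scales. We separate them by following the mean of a probability measure on the relaxed set, to within a small fraction of its standard deviation on each $\mathscr E_k$.

Section 2 collects the lemmas. Section 3 gives the algorithms and proves (6). Sections 4 and 5 contain the applications.

## 2. Preliminaries

In this section $\mathscr H=\mathscr H^1\oplus\dots\oplus\mathscr H^n$ is an orthogonal decomposition of a real Hilbert space. We write $x^k$ for the components of $x$ and set $\|x\|_*=\sum_k\|x^k\|$, so that $\|x\|\le\|x\|_*\le\sqrt n\|x\|$. All measures $\mu$ on $\mathscr H$ are finitely supported probability measures. We put

$$m=m(\mu)=\mathbb E_\mu y,\qquad s_k(\mu)=\big(\mathbb E_\mu\|y^k-m^k\|^2\big)^{1/2}.$$

**Definition 1.** A linear operator $U$ from $\mathscr H$ to a Hilbert space is *$\lambda$-adapted* if the spaces $U\mathscr H^k$ are mutually orthogonal and there are $\sigma_k\ge0$ with $\sigma_k\|x\|/\lambda\le\|Ux\|\le\sigma_k\|x\|$ on $\mathscr H^k$.

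**Lemma 2.** *Let $U$ be $\lambda$-adapted, and suppose that $\|z^k-m^k\|\le\gamma s_k(\mu)$ for all $k$. Then*

$$\|U(z-m)\|^2\le\lambda^2\gamma^2\,\mathbb E_\mu\|U(y-m)\|^2. \tag{7}$$

*If also $\|Uy-b\|\le R$ on the support of $\mu$, then $\|Uz-b\|\le\sqrt{1+\lambda^2\gamma^2}\,R$.*

*Proof.* Put $r^2=\mathbb E_\mu\|U(y-m)\|^2$. By orthogonality, $\|U(z-m)\|^2\le\gamma^2\sum_k\sigma_k^2s_k^2\le\lambda^2\gamma^2r^2$. Under the additional assumption,
$$\|Um-b\|^2+r^2=\mathbb E_\mu\|Uy-b\|^2\le R^2.$$
Now apply the Cauchy–Schwarz inequality to $\|Uz-b\|\le\|Um-b\|+\lambda\gamma r$. □

We use the classical representation of Euclidean distance by cuts (see [15]). Take an orthonormal basis $(e_i)$ and independent standard Gaussian variables $(\omega_i)$ on a probability space $\Omega$, and put $Jx=\sqrt{\pi/2}\sum_i\langle x,e_i\rangle\omega_i$. Then $\|Jx\|_{L^1}=\|x\|$ and $\|Jx\|_{L^2}=\sqrt{\pi/2}\,\|x\|$.

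Let $\nu$ be the product of counting measure, probability and Lebesgue measure on $\Gamma=\{1,\dots,n\}\times\Omega\times\mathbb R$. Define $\mathbf 1_y(k,\omega,u)$ to be $1$ if $Jy^k(\omega)>u$ and $0$ otherwise, and put $F_\mu=\mathbb E_\mu\mathbf 1_y$. Integration in $u$ gives

$$\int|\mathbf 1_y-\mathbf 1_{y'}|\,d\nu=\|y-y'\|_*,\qquad \int_{\mathbb R}(F_\mu-\mathbf 1_0)(k,\cdot,u)\,du=Jm^k. \tag{8}$$

Fix $\theta\in(0,1/2]$. For $p,v\in[0,1]$ set

$$w(p)=\min\{p,1-p\}^{3/4},\qquad G(v)=\int_0^v\frac{ds}{4w(s)},$$

so that $G(1)=2^{3/4}<2$. Let $\Pi(p,v)$ be the projection of $v$ onto $[p-\theta w(p),\,p+\theta w(p)]$. The map $\Pi$ is continuous, and $\Pi(p,v)$ lies between $v$ and $p$. It is a play operator in the sense of [16], with variable width.

**Lemma 3.** *For every $\mu$ and $k$, we have $\int_\Omega\int_{\mathbb R}w(F_\mu(k,\omega,u))\,du\,d\omega\le8s_k(\mu)$.*

*Proof.* For fixed $\omega$, let $a$ and $\zeta$ be the mean and standard deviation of $Jy^k(\omega)$ under $\mu$. Chebyshev's inequality gives $w(F_\mu)\le\min\{1,(\zeta/|u-a|)^{3/2}\}$, whose integral in $u$ is $6\zeta$. Finally, $\|\zeta\|_{L^1}\le\|\zeta\|_{L^2}=\sqrt{\pi/2}\,s_k(\mu)$ and $6\sqrt{\pi/2}<8$. □

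**Lemma 4.** *Let $v_0\in\{0,1\}$, $p_j\in[0,1]$ and $v_j=\Pi(p_j,v_{j-1})$. Put $g_j=\int_{v_{j-1}}^{v_j}(p_j-s)\,G'(s)\,ds$. Then $g_j\ge0$ and, for every $l$,*

$$\sum_{j=1}^l|v_j-v_{j-1}|\le\frac{16}\theta\sum_{j=1}^lg_j.$$

*Proof.* Let a point $s$ travel along the segments joining $v_0,v_1,\dots,v_l$. On the $j$th segment, if it is nondegenerate, $s$ moves towards $p_j$ and $|p_j-s|\ge\theta w(p_j)$. Hence $g_j$ is the integral of $|p_j-s|/(4w(s))$ with respect to arc length.

The quantity $\min\{s,1-s\}$ starts at $0$, stays nonnegative and changes at rate $\pm1$. So $s$ moves towards $1/2$ for at least half of the total length. It suffices to show that the integrand is at least $\theta/8$ during such motion.

By symmetry, assume $s<1/2$ and $s\le p_j$. If $p_j\le3/4$, then $\min\{p_j,1-p_j\}\ge s/2$, and so $|p_j-s|\ge\theta w(s)/2$. If $p_j>3/4$, then $|p_j-s|\ge1/4\ge\theta w(s)/2$. □

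Put $\Delta(p,v)=G(\Pi(p,v))-G(v)$.

**Lemma 5.** *Let $v:\Gamma\to[0,1]$ satisfy $v-\mathbf 1_0\in L^1(\nu)$. Let $K\subset\mathscr H$ be nonempty and bounded, $f:K\to[0,\infty)$ and $\delta>0$. Then there is a measure $\mu$ on $K$ such that*

$$\int(\mathbf 1_y-F_\mu)\,\Delta(F_\mu,v)\,d\nu+f(y)-\mathbb E_\mu f\ge-\delta\qquad\text{for all }y\in K. \tag{9}$$

*Proof.* For scalars $p,v$, let $D(p,v)=\int_v^p\Delta(r,v)\,dr$. Since $(r-v)\Delta(r,v)\ge0$ and $|\Delta|\le2$, we have $0\le D(p,v)\le2|p-v|$. Thus

$$\Psi(\mu)=\int D(F_\mu,v)\,d\nu+\mathbb E_\mu f$$

is finite and nonnegative.

Let $\varpi$ be a modulus of continuity of $\Delta$ on $[0,1]^2$, and let $D_K$ be the $\|\cdot\|_*$-diameter of $K$. Choose $h\in(0,1)$ with $\varpi(h)D_K\le\delta/2$. Then choose $\mu$ within $h\delta/2$ of the infimum of $\Psi$ over measures on $K$. For $y\in K$, denote the left side of (9) by $I_y$. By (8), $\int|\mathbf 1_y-F_\mu|\,d\nu\le D_K$, and therefore

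$$-h\delta/2\le\Psi\big((1-h)\mu+h\,\mathrm{Dirac}_y\big)-\Psi(\mu)\le hI_y+h\varpi(h)D_K.$$

This gives $I_y\ge-\delta$. □

**Lemma 6.** *Fix $k$. Let $X_j\in L^1(\Omega)$, with $X_0=Jz_0$ and $z_0\in\mathscr H^k$, and put $a_j=\min_{z\in\mathscr H^k}\|X_j-Jz\|_{L^1}$. Set $z_j=z_{j-1}$ if $\|X_j-Jz_{j-1}\|_{L^1}\le2a_j$, and otherwise let $z_j$ be a minimizer. Then, for all $x\in\mathscr H^k$ and all $j,l$,*

$$\|z_j-x\|\le3\|X_j-Jx\|_{L^1},\qquad \sum_{j=1}^l\|z_j-z_{j-1}\|\le6\sum_{j=1}^l\|X_j-X_{j-1}\|_{L^1}.$$

*Proof.* The minimum exists because the function minimized is convex, continuous and coercive. The first inequality follows from $\|X_j-Jz_j\|_{L^1}\le2a_j\le2\|X_j-Jx\|_{L^1}$.

Let $i<j$ be consecutive indices at which a minimizer is taken, counting $0$ as such an index. Put $h=\|X_j-X_i\|_{L^1}$. Then
$$2a_j<\|X_j-Jz_i\|_{L^1}\le h+a_i\le2h+a_j.$$
Hence $a_j<2h$ and $\|z_j-z_i\|\le2a_j+2h\le6h$. Summing over these pairs proves the second inequality. □

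## 3. The Algorithms and Their Optimality

We first give an auxiliary algorithm. It receives, one at a time, *requests* $(K_j,f_j)$, where $K_j\subset\mathscr H$ is nonempty and bounded and $f_j:K_j\to[0,\infty)$. The functions $f_j$ will be zero except in Section 5.

**Algorithm 1.** Choose $z_0\in\mathscr H$, $\gamma\in(0,1]$ and numbers $\delta_j>0$. Set $\theta=\gamma/24$ and $v_0=\mathbf 1_{z_0}$. On the $j$th request:

1. Take $\mu_j$ from Lemma 5, applied to $v_{j-1},K_j,f_j,\delta_j$.
2. Put $v_j=\Pi(F_{\mu_j},v_{j-1})$ and $X_j^k=\int_{\mathbb R}(v_j-\mathbf 1_0)(k,\cdot,u)\,du$.
3. For each $k$, obtain $z_j^k$ from $X_j^k$ by the rule of Lemma 6.

Since $v_j$ lies between $v_{j-1}$ and $F_{\mu_j}$, we have $v_j-\mathbf 1_0\in L^1(\nu)$. So every step is defined.

**Theorem 7.** *The sequences generated by Algorithm 1 satisfy*

$$\|z_j^k-m(\mu_j)^k\|\le\gamma s_k(\mu_j)\qquad\text{for all }j\ge1\text{ and all }k. \tag{10}$$

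*Moreover, for every $l$ and all $y_j\in K_j$, with $y_0=z_0$,*

$$\frac{\gamma}{2304}\sum_{j=1}^l\|z_j-z_{j-1}\|_*+\sum_{j=1}^l\mathbb E_{\mu_j}f_j\le\sum_{j=1}^l\big(\|y_j-y_{j-1}\|_*+f_j(y_j)+\delta_j\big). \tag{11}$$

*Proof.* We have $|v_j-F_{\mu_j}|\le\theta w(F_{\mu_j})$. By (8) and Lemma 3, $\|X_j^k-Jm(\mu_j)^k\|_{L^1}\le8\theta s_k(\mu_j)$. Lemma 6 now gives (10).

For (11) we use a Bregman potential, as in mirror descent for metrical task systems [17]. For $a\in\{0,1\}$ define

$$B(a,v)=\int_v^a(a-s)G'(s)\,ds,\qquad\Phi(y,v)=\int B(\mathbf 1_y,v)\,d\nu.$$

Since $0\le B(a,v)\le2|a-v|$, each $\Phi(y,v_j)$ is finite and nonnegative, and $\Phi(y_0,v_0)=0$. The symmetry of $w$ gives $B(a,v)\le G(1)/2<1$. Hence, by (8),

$$\Phi(y_j,v_{j-1})\le\Phi(y_{j-1},v_{j-1})+\|y_j-y_{j-1}\|_*. \tag{12}$$

At each point of $\Gamma$, let $g_j$ be as in Lemma 4 with $p_j=F_{\mu_j}$. Then

$$B(a,v_{j-1})-B(a,v_j)=\int_{v_{j-1}}^{v_j}(a-s)G'(s)\,ds=(a-F_{\mu_j})\Delta(F_{\mu_j},v_{j-1})+g_j.$$

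Take $a=\mathbf 1_{y_j}$, integrate, and use (9) and (12). We obtain

$$\Phi(y_j,v_j)+\int g_j\,d\nu+\mathbb E_{\mu_j}f_j\le\Phi(y_{j-1},v_{j-1})+\|y_j-y_{j-1}\|_*+f_j(y_j)+\delta_j. \tag{13}$$

Lemmas 6 and 4 give

$$\sum_{j=1}^l\|z_j-z_{j-1}\|_*\le6\sum_{j=1}^l\int|v_j-v_{j-1}|\,d\nu\le\frac{96}\theta\sum_{j=1}^l\int g_j\,d\nu.$$

Since $96/\theta=2304/\gamma$, summing (13) proves (11). □

Now suppose that $N(A)<\infty$. Decompose $\mathscr H_1$ into $\ker A$ and the nonzero spaces $\mathscr E_k$. There are at most $N(A)+1$ summands, and both $I$ and $A$ are $2$-adapted.

**Algorithm 2.** Start Algorithm 1 on this decomposition with $z_0=x_0$ and $\gamma=\sqrt\varepsilon/2$. Its state is kept from one time to the next. At time $t$, with current point $z$:

1. Take $\xi\in\partial c_t(z)$ and $\eta\in\partial q_t(Az)$. If (4) holds at $z$, output $x_t=z$ and go to time $t+1$.
2. Otherwise form the balls (2) for $c_t,q_t$, and give Algorithm 1 the request
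$$K=\mathscr C(z)\cap A^{-1}\mathscr Q(z),\qquad f=0.$$
Replace $z$ by the point returned and go to step 1.

The errors are $\delta_j=2^{-j}\operatorname{dist}(x_0,K_1)/100$. They are positive, because the first request is a closed set that does not contain $x_0$.

**Theorem 8.** *If $N(A)<\infty$, then Algorithm 2 makes finitely many requests at each time and has ratio $7000\sqrt{N(A)/\varepsilon}$.*

*Proof.* Fix $T$. If no request is made up to time $T$, there is nothing to prove. Every request made at time $t$ contains $\mathcal S_t$. In particular, $\sum_j\delta_j\le\mathrm{OPT}_T/100$.

Given $y_t\in\mathcal S_t$, use $y_t$ as the comparison point in (11) for all requests made at time $t$. For any $l$ such that the first $l$ requests are made at times up to $T$, we get

$$\sum_{j=1}^l\|z_j-z_{j-1}\|\le\frac{4608}{\sqrt\varepsilon}\Big(\sqrt{N(A)+1}+\frac1{100}\Big)\mathrm{OPT}_T\le7000\sqrt{\frac{N(A)}\varepsilon}\,\mathrm{OPT}_T. \tag{14}$$

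It remains to prove termination. Suppose that the second test in (4) fails at $z$ at time $t$, and write $\mathscr Q(z)=\mathbb B(b,R)$. Then $\|Az-b\|>(1-\varepsilon)^{-1/2}R$. By (10) and Lemma 2, the next point $z'$ satisfies $\|Az'-b\|\le(1+\varepsilon)^{1/2}R$. As $R\ge\frac12\operatorname{diam}\mathscr Q_t$,

$$\|z'-z\|\ge\big((1-\varepsilon)^{-1/2}-(1+\varepsilon)^{1/2}\big)\frac{\operatorname{diam}\mathscr Q_t}{2\|A\|}>0.$$

If the first test fails, the same argument applies with $I$ and $\mathscr C_t$. So the steps made at time $t$ have lengths bounded away from zero, and (14) allows only finitely many of them. The bound on the ratio follows from (14) and the triangle inequality. □

The next theorem holds even for methods that know $c_t$ and $q_t$ completely at time $t$. Its proof adapts the sign-choosing adversary of [8] to balls.

**Theorem 9.** *For every $A\ne0$,*
$$\rho(A,\varepsilon)\ge\frac1{36}\Big(\sum_{k\ge0}\min\{d_k,1/\varepsilon\}\Big)^{1/2}.$$
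*This remains true when all the sets $\mathscr C_t,\mathscr Q_t$ are balls.*

*Proof.* Put $M_0=\lfloor1/(10\varepsilon)\rfloor\ge1/(20\varepsilon)$ and $M=\frac73M_0-1$. Then $\varepsilon(M+\frac12)\le\frac14$.

Take finitely many nonzero spaces $\mathscr E_k$. In each, choose $\min\{d_k,M_0\}$ orthonormal vectors with mutually orthogonal images under $A$, by diagonalizing $\|Ax\|^2$ on a subspace of that dimension. List all these vectors as $e_1,\dots,e_n$, so that $\sigma_i=\|Ae_i\|$ is nonincreasing. All the $Ae_i$ are mutually orthogonal, and

$$\sum_{j>i}\sigma_j^2\le\Big(M_0-1+M_0\sum_{l\ge1}4^{1-l}\Big)\sigma_i^2=M\sigma_i^2. \tag{15}$$

The functional $\varphi_i(x)=\langle Ax,Ae_i\rangle/\sigma_i^2$ has norm at most $2$, because $e_i$ lies in a single $\mathscr E_k$.

Let $x_0=0$ and $\mathscr C_i=\mathbb B(0,\sqrt n)$. At time $i\le n$, choose $s_i\in\{-1,1\}$ with $s_i\varphi_i(x_{i-1})\le0$, and put

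$$\mathscr Q_i=\mathbb B\big(b_i,\sqrt{M(M+1)}\,\sigma_i\big),\qquad b_i=A\Big(\sum_{j<i}s_je_j+(M+1)s_ie_i\Big).$$

By (15), the point $y=\sum_js_je_j$ satisfies $\|Ay-b_i\|^2\le(M^2+M)\sigma_i^2$ for all $i$. So every problem is consistent and $\mathrm{OPT}_n\le\sqrt n$.

An $\varepsilon$-solution $x_i$ satisfies

$$M+1-s_i\varphi_i(x_i)\le\frac{\|Ax_i-b_i\|}{\sigma_i}\le\Big(M+\frac12\Big)(1+\varepsilon)\le M+\frac34.$$

Hence $s_i\varphi_i(x_i-x_{i-1})\ge1/4$, and $\|x_i-x_{i-1}\|\ge1/8$. The ratio is therefore at least $\sqrt n/8$. Since $\min\{d_k,M_0\}\ge\frac1{20}\min\{d_k,1/\varepsilon\}$ and $8\sqrt{20}<36$, taking the supremum over finite families of spaces $\mathscr E_k$ finishes the proof. □

**Corollary 10.** *The following statements hold.*

1. *$\rho(A,\varepsilon)$ is finite if and only if $A$ has closed range.*
2. *For fixed $\varepsilon$, $\rho(A,\varepsilon)$ has order $\sqrt{N(A)}$, uniformly in $A$.*
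3. *For $\chi\ge1$, the supremum of $\rho(A,\varepsilon)$ over all spaces and operators with $\chi(A)\le\chi$ lies between two absolute constant multiples of $\sqrt{\log(2\chi)/\varepsilon}$.*

*Proof.* The range is closed exactly when the nonzero spectrum of $(A^*A)^{1/2}$ is bounded away from zero, that is, when $N(A)<\infty$. In that case $N(A)\le1+\log_2\chi(A)$. Theorems 8 and 9 now give (1), (2) and the upper bound in (3). For the lower bound, take a diagonal operator with eigenvalues $2^{-k}$, $0\le k\le\log_2\chi$, each of multiplicity $\lceil1/\varepsilon\rceil$. □

For ill-posed problems with ball constraints, a signal-to-noise ratio can take the place of the condition number.

**Theorem 11.** *Let $A\neq0$ be any bounded operator and let $\Lambda\ge1/\varepsilon$. Consider only instances with $\mathscr C_t=\mathbb B(a_t,R_t)$, $\mathscr Q_t=\mathbb B(b_t,r_t)$ and $\|A\|R_t\le\Lambda r_t$. Then the best ratio is $O(\sqrt{(\log\Lambda)/\varepsilon})$. It has exactly this order if $d_k\ge1/\varepsilon$ for all $k$.*

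*Proof.* Let $l=\lceil\log_2(\Lambda/\sqrt\varepsilon)\rceil=O(\log\Lambda)$. Decompose $\mathscr H_1$ into $\mathscr E_0,\dots,\mathscr E_{l-1}$ and their common orthogonal complement. Stay at $x_0$ until it first fails to be a solution. From then on, run Algorithm 1 with $\gamma=\sqrt\varepsilon/4$, one request $(\mathcal S_t,0)$ at each time, and errors as in Algorithm 2. The bound on the movement follows from (11).

We check that each returned point $z$ is an $\varepsilon$-solution. The first test in (4) follows from Lemma 2. Write $z-m=h+h'$, where $h'$ is the component in the last summand. The proof of Lemma 2 gives $\|A(m+h)-b_t\|\le\sqrt{1+\varepsilon/4}\,r_t$. Also, $\|Ah'\|\le2^{-l}\|A\|\gamma R_t\le\varepsilon r_t/4$. Thus
$$\|Az-b_t\|\le(1+3\varepsilon/8)r_t\le r_t/\sqrt{1-\varepsilon}.$$

For the lower bound, use the instance of Theorem 9 with the spaces $\mathscr E_k$, $k<l'=\lfloor\log_4\Lambda\rfloor$. There $n=l'M_0$ and $r_i\ge M_02^{-l'}\|A\|$, so $\|A\|R_i/r_i\le2^{l'}\sqrt{l'}\le\Lambda$. □

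We next show that restarting (3) can be much worse than Algorithm 2.

**Proposition 12.** *Let $A=\operatorname{diag}(1,1/\chi)$ on $\mathbb R^2$ with $\chi\ge1$, so that $N(A)\le2$. Suppose that a method obtains each $\varepsilon$-solution $x_t$ from $x_{t-1}$ by finitely many steps (3). Suppose also that, whenever $z\in\mathscr C_t$,*
$$\tau\ge0,\qquad\tau\|A^*r\|^2\le\|r\|^2,\qquad\text{where } r=(I-P_{\mathscr Q(z)})Az.$$
*Then its ratio is at least $\chi/2$.*

For this operator, the condition covers Algorithm 1 of [6], and Algorithm 2 of [6] with $\lambda_n\le a$.

*Proof.* Let $x_0=0$, $\mathscr C_t=\mathbb B(0,1+\chi)$ and $\mathscr Q_t=\mathbb B(((-1)^t,1/2),1)$. The point $(0,\chi/2)$ solves every problem, so $\mathrm{OPT}_T\le\chi/2$.

Consider an iterate $z=(z_1,z_2)$ in the box $[-1,1]\times[0,\chi/2]\subset\mathscr C_t$. Put $a=|(-1)^t-z_1|$, $h=1/2-z_2/\chi$ and $\ell=\sqrt{a^2+h^2}$. If $\ell\le1$, the iterate does not move. Otherwise $a^2>3/4$, and

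$$-\tau A^*r=s\,\big((-1)^ta,\ h/\chi\big),\qquad 0\le s=\tau(1-1/\ell)\le\frac{\ell^2-\ell}{a^2}<1.$$

So the next iterate stays in the box, and $z_1$ is monotone during each time $t$. Each vertical step is at most $1/\chi$ times the horizontal step.

If some output has second coordinate at least $\chi/4$, the outputs have therefore moved at least $\chi^2/4$ horizontally, and the ratio is at least $\chi/2$. Otherwise every output has $a^2\le\frac{20}{19}-\frac1{16}<1$. Its first coordinate then alternates in sign and is bounded away from zero, so the movement is unbounded. □

**Remark 13.** The same arguments measure the gain from strong convexity. Let $\mathscr C_t,\mathscr Q_t$ be arbitrary bounded closed convex sets, known completely at time $t$, with $\mathcal S_t\ne\varnothing$. Replace (4) by
$$\operatorname{dist}(x_t,\mathscr C_t)\le\varepsilon\operatorname{diam}\mathscr C_t,\qquad\operatorname{dist}(Ax_t,\mathscr Q_t)\le\varepsilon\operatorname{diam}\mathscr Q_t.$$
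For balls this agrees with (4) up to a constant factor in $\varepsilon$. The worst-case ratio is now of order $\sqrt{\log(2\chi)}/\varepsilon$.

For the upper bound, use the decomposition of Algorithm 2 and the requests $(\mathcal S_t,0)$ as in Theorem 11, with $\gamma=\varepsilon/2$. The mean lies in $\mathcal S_t$, so (7) gives the required accuracy.

For the lower bound, repeat the proof of Theorem 9 with $M_0=\lfloor1/(20\varepsilon^2)\rfloor$, a diagonal operator with eigenvalues $2^{-k}\ge1/\chi$ of multiplicity $M_0$, and
$$\mathscr Q_i=\Big\{A\Big(\sum_{j\le i}s_je_j+\sum_{j>i}a_je_j\Big):|a_j|\le1\Big\}.$$
Here $\varepsilon\operatorname{diam}\mathscr Q_i\le2\varepsilon\sqrt M\sigma_i\le\frac34\sigma_i$, so again $s_i\varphi_i(x_i)\ge1/4$.

**Remark 14.** Like the methods of [5, 6], Algorithm 2 sees $c_t$ and $q_t$ only through the balls (2). Unlike them, it uses spectral projections and solves auxiliary minimization problems. We do not bound its arithmetic cost, and the numerical constants have not been optimized.

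## 4. Application in the Split Equality Problem

Let $A:\mathscr H_1\to\mathscr H_3$ and $B:\mathscr H_2\to\mathscr H_3$ be bounded linear operators. The split equality problem [18] at time $t$ is to find

$$(x,y)\in\mathscr C_t\times\mathscr Q_t\quad\text{with}\quad Ax=By. \tag{16}$$

We keep the assumptions on $c_t$ and $q_t$, and assume that each problem (16) is consistent. The starting point and all outputs must lie exactly in $\mathscr V=\{(x,y):Ax=By\}$. Outputs must satisfy (4) with $y$ in place of $Ax$. Define the best ratio $\rho(A,B,\varepsilon)$ as in (5), using the product norm.

Let $\pi_1,\pi_2$ be the coordinate maps on $\mathscr V$ and put $W=\pi_1^*\pi_1$, so that $\pi_2^*\pi_2=I-W$. For $k\in\mathbb Z$, let $\mathscr V_k$ be the spectral subspace of $W$ for
$$\{s\in(0,1):4^k\le s/(1-s)<4^{k+1}\}.$$
Let $N(A,B)$ be the number of nonzero spaces $\mathscr V_k$.

**Algorithm 3.** If $N(A,B)<\infty$, decompose $\mathscr V$ into $\ker W$, $\ker(I-W)$ and the nonzero $\mathscr V_k$. Run Algorithm 2 in $\mathscr V$ with the pair of operators $(\pi_1,\pi_2)$ in place of $(I,A)$.

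**Theorem 15.** *Under these assumptions,*
$$\frac1{90}\sqrt{N(A,B)}\le\rho(A,B,\varepsilon)\le5000\sqrt{\frac{N(A,B)+2}{\varepsilon}},$$
*and Algorithm 3 achieves the upper bound when it is finite.*

*Proof.* On the set defining $\mathscr V_k$, each of $s$ and $1-s$ varies by a factor of at most $4$. So $\pi_1$ and $\pi_2$ are $2$-adapted. Each request is the intersection of $\mathscr V$ with a product of two balls, and is therefore bounded. The proof of Theorem 8 applies with at most $N(A,B)+2$ summands.

For $k<0$, the spectrum of $W^{1/2}$ on $\mathscr V_k$ lies in $[2^{k-1/2},2^{k+1}]$. An interval $(\sigma/2,\sigma]$ meets at most three of these intervals. The same count applies to $(I-W)^{1/2}$ for $k\ge0$. Hence, if $N(A,B)\ge1$, then $N(\pi_i)\ge N(A,B)/6$ for some $i$. Apply the construction of Theorem 9 to $\pi_i$, with the constraint $\mathbb B(0,\sqrt n)$ on the other coordinate. The lower bound follows since $36\sqrt6<90$. □

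## 5. Application in Chasing Convex Functions

We finally replace the constraints by penalties. Fix $\kappa\ge1$ and let
$$f_t(x)=c_t(x)+q_t(Ax).$$
Here $c_t,q_t$ are nonnegative, differentiable and strongly convex with constants $\alpha_t,\beta_t$, and their gradients are Lipschitz with constants $\kappa\alpha_t,\kappa\beta_t$. An online method sees $f_t$, chooses any $x_t$, and pays $\|x_t-x_{t-1}\|+f_t(x_t)$. Its total cost is compared with the infimum $\mathrm{OPT}_T$ of the same cost over all paths from $x_0$.

Let $\mathcal R(\kappa,\chi)$ be the supremum of the best ratio over all spaces and operators with $\chi(A)\le\chi$. For $A=I$ the order $\kappa^{1/3}$ is known [13, 14]. For injective $A$, the result of [14] gives the upper bound $O((\kappa\chi^2)^{1/3})$.

**Theorem 16.** *Let $\kappa,\chi\ge1$ and $L=\log_2(2\chi)$. Up to absolute constant factors,*

$$\mathcal R(\kappa,\chi)\asymp\begin{cases}(\kappa L)^{1/3},&L\le\kappa^2,\\[2pt] \sqrt{L/\log(2L/\kappa^2)},&L\ge\kappa^2.\end{cases}$$

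*Proof.* Put $u=L/\kappa^2$. We begin with the upper bound. For $\lambda\ge2$, decompose $\mathscr H_1$ into $\ker A$ and the nonzero spectral subspaces of $(A^*A)^{1/2}$ for the intervals $(\lambda^{-k-1}\|A\|,\lambda^{-k}\|A\|]$. There are $n\le2+\log\chi/\log\lambda$ summands, and $I$ and $A$ are $\lambda$-adapted.

The set $K_t=\{y:f_t(y)\le f_t(x_0)+2\|y-x_0\|\}$ is bounded by strong convexity. Replacing a point $y_t\notin K_t$ by $x_0$ does not increase the cost of a path. So only paths with $y_t\in K_t$ need be considered.

Stay at $x_0$ until the first time $t$ with $f_t(x_0)>0$. The number $\inf_y(\|y-x_0\|+f_t(y))$ is then positive and is a lower bound for $\mathrm{OPT}_T$ for all $T\ge t$. From that time on, run Algorithm 1 with requests $(K_t,\sqrt n f_t)$ and errors whose sum is at most this number. Write $x_t,\mu_t$ for its outputs at time $t$. By (11),

$$\sum_t\|x_t-x_{t-1}\|\le\frac{4608\sqrt n}\gamma\,\mathrm{OPT}_T,\qquad\sum_t\mathbb E_{\mu_t}f_t\le2\,\mathrm{OPT}_T. \tag{17}$$

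Since $q_t\ge0$, we have $\|\nabla q_t\|^2\le2\kappa\beta_tq_t$, and hence $q_t(a+h)\le2q_t(a)+\kappa\beta_t\|h\|^2$. With $m=m(\mu_t)$, strong convexity gives
$$\mathbb E_{\mu_t}q_t(Ay)\ge q_t(Am)+\tfrac{\beta_t}2\,\mathbb E_{\mu_t}\|A(y-m)\|^2.$$
Combine these inequalities with (7), and argue in the same way for $c_t$. This yields
$$f_t(x_t)\le2\max\{1,\kappa\lambda^2\gamma^2\}\,\mathbb E_{\mu_t}f_t.$$
By (17), the ratio is $O(\sqrt n/\gamma+\kappa\lambda^2\gamma^2)$.

If $u\le1$, take $\lambda=2$ and $\gamma=u^{1/6}$. Both terms are then $O((\kappa L)^{1/3})$. If $u\ge1$, take $\gamma=1$ and $\lambda=2u^{1/8}$. Then $n=O(L/\log(2u))$ and $\kappa\lambda^2=4\sqrt L\,u^{-1/4}$, which gives the second upper bound.

For the lower bound we add a geometric scaling to the example of [13]. On $\mathbb R^n$, let $A=\operatorname{diag}(\sigma_i)$, where $\sigma_i=e^{-h(i-1)}$ and $h=(\ln\chi)/n$. Start at $0$. At time $i\le n$, choose a sign $s_i$ whose product with the $i$th coordinate of $x_{i-1}$ is nonpositive. Put $c_i(x)=\|x\|^2/n^2$, and define $q_i$ by

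$$q_i(Ax)=(x^{(i)}-s_i)^2+\frac1{\kappa\sigma_i^2}\Big(\sum_{j<i}\sigma_j^2(x^{(j)}-s_j)^2+\sum_{j>i}\sigma_j^2(x^{(j)})^2\Big).$$

The Hessian of $q_i$ has eigenvalues in $[2/(\kappa\sigma_i^2),\,2/\sigma_i^2]$, so these data are admissible. At each time the method pays at least $\min_{a\ge0}(a+(1-a)^2)=3/4$. Moving once to $(s_1,\dots,s_n)$ costs at most

$$\sqrt n+1+\frac{nM}\kappa,\qquad M=\min\Big\{n,\frac1{e^{2h}-1}\Big\}.$$

So the ratio is at least $3\sqrt n/16$ whenever $M\le2\kappa/\sqrt n$.

We always have $M\le n\min\{1,1/(2\ln\chi)\}\le2n/L$. Thus $n=\lfloor(\kappa L)^{2/3}\rfloor$ meets this condition, which proves the lower bound for $u\le4$.

If $u>4$, then $L>4$ and $\ln\chi\ge L/2$. Take $n=\lfloor L/\ln u\rfloor$, so that $1\le n\le L$ and $2h\ge\ln u$. Then
$$M\le\frac1{u-1}\le\frac2{\sqrt u}\le\frac{2\kappa}{\sqrt n},$$
and the remaining lower bound follows. □
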